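# The accuracy of shadow prices in infinite dimensional linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite linear program with generic data, shadow prices predict the cost of a small change in the right hand side exactly. We ask how accurate they are over an infinite horizon. We treat discounted staircase programs with bounded block sizes and coefficients whose finite horizon truncations, for all nearby right hand sides, have uniformly bounded primal solutions and uniformly bounded current-value dual solutions. The right hand sides and cost coefficients are independent and uniformly bounded, with uniformly bounded densities.

We prove that, with probability one, the error of the shadow price prediction is $O(\delta^{2+\kappa})$ for some $\kappa>0$, uniformly over all changes of size at most $\delta$ in every period. Along any fixed short segment of right hand sides, the marginal cost varies only on a set of Hausdorff dimension below one, and $O(\delta^{-\tau})$ price vectors, with $\tau<1/2$, reproduce the optimal value to within $\delta$. Examples show that these conclusions can fail for exceptional data, and that no single $\kappa>0$ serves the whole class.

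## 1 Introduction

Our subject is the discounted staircase program

$$\min \sum_{i=1}^\infty \alpha^{i-1}c_i'x_i \tag{P}$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\qquad x_i\ge 0\qquad(i=1,2,\ldots),$$

together with its dual

$$\max \sum_{i=1}^\infty b_i'y_i \tag{D}$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}\le \alpha^{i-1}c_i,\qquad y_i\ge0\qquad(i=1,2,\ldots).$$

Here $0<\alpha<1$, $c_i,x_i\in\mathbb R^{n_i}$, $b_i,y_i\in\mathbb R^{m_i}$ and $x_0=0$. Only solutions whose objective series converges are admitted. Let $v(z)$ be the optimal value of (P) with right hand side $z$.

Romeijn and Smith [15] gave conditions under which an optimal dual solution $y^*$ is a vector of shadow prices, in the sense that

$$v(z)-v(b)-y^{*\prime}(z-b)\ge0. \tag{1}$$

We ask how large the left side of (1) is. In finite dimensions it vanishes near almost every $b$ in the domain of $v$, which is the basis of right hand side ranging. For a general convex function of one variable, it is of second order at almost every point, and a parabola shows that no more can be said.

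We show that neither answer is the right one for (P). The value function can be exactly a parabola. Under boundedness assumptions, however, independent noise in $b$ and $c$ removes all curvature, no matter how small its fixed amplitude. The error in (1) is then almost surely $O(\|z-b\|^{2+\kappa})$ in the supremum norm (theorem 4.4). The marginal cost along a segment is a singular function, and polynomially fewer supports are needed than for a parabola (theorem 4.5). Noise does not restore ranging: for every $p>2$ there is a whole box of data on which the error in a fixed direction is at least of order $\|z-b\|^p$ (theorem 5.1).

Duality for countably infinite programs has been developed by Grinold [8], Romeijn, Smith, and Bean [16], and Ghate [7], among others. Martin, Ryan, and Stern [11] and Basu, Martin, and Ryan [3] examine when dual solutions of infinite and semi-infinite programs can serve as prices. We know of no estimate of the error in (1) for this class beyond those that follow from convexity, such as the $O(\delta^{-1/2})$ supports of the sandwich algorithm (Rote [17]). Nishimura and Yano [14] found chaotic optimal paths in dynamic linear programs. Montrucchio and Sorger [13] and Mitra and Sorger [12] showed how discounting limits such behavior. Our parabola is the sawtooth expansion of Yarotsky [19], brought into mathematical programming by Beach, Hildebrand, and Huchette [4]. The noise model is of the kind used by Beier and Vöcking [5]. Smoothed analyses of the simplex method count pivots when the matrix is random (Spielman and Teng [18], Bach and Huiberts [2]) or when the right hand side and an auxiliary objective are (Bach et al. [1]). Here the matrix and the direction are fixed, and there may be infinitely many pivots. The phenomenon resembles the destruction of absolutely continuous spectrum by disorder (Kotani [10]), although we use nothing from that theory.

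The proof compares two ways of approximating $v$ on a segment. Pivots in period $i$ leave a trace in $v$ that depends on the data of that period. As a result, under noise, quadratic pieces approximate $v$ no more efficiently than linear pieces, up to a constant. On the other hand, a convex function that needs nearly as many linear pieces as a parabola is approximated far more efficiently by quadratic pieces. Hence $v$ needs fewer linear pieces than a parabola.

## 2 Mathematical preliminaries

Fix $R\ge1$. Throughout, $m_i,n_i\le R$, and all entries of the matrices $A_{ij}$ lie in $[-R,R]$. For a sequence of vectors, $\|\cdot\|$ is the supremum and $\|\cdot\|_1$ the sum of the absolute values of the scalar entries. Let $(P(N))$ consist of the first $N$ periods of (P), and let $(D(N))$ be its ordinary dual. Their solutions are extended by zeros.

**Definition 2.1** *Bounded data $(b,c)$ are* regular *if, for every $N$, $(P(N))$ and $(D(N))$ have optimal solutions in the boxes*

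$$0\le x_i\le R,\qquad 0\le y_i\le R\alpha^{i-1}\qquad\text{(entrywise).} \tag{2}$$

*A* price vector *for $(b,c)$ is an accumulation point as $N\to\infty$, in the product topology, of such dual solutions.*

These are bounds of the type used in corollary 3.9 of [15]. They need not be constraints of the program. Suppressing $c$, put

$$\Phi_N(b)=\min_x\max_y\sum_{i=1}^N\Big(\alpha^{i-1}c_i'x_i+y_i'(b_i-A_{i,i-1}x_{i-1}-A_{ii}x_i)\Big),$$

where $x$ and $y$ range over the boxes (2). The $i$th term is $O(\alpha^i)$, so $\Phi_N$ converges uniformly on bounded sets of data to a function $\Phi$. This function is convex in $b$, and

$$|\Phi(z)-\Phi(b)|\le R\sum_i\alpha^{i-1}\|z_i-b_i\|_1. \tag{3}$$

The lemmas of this section are proved in the appendix.

**Lemma 2.2** *If $(b,c)$ is regular, then $v(b)=\Phi(b)$ and a price vector exists. Every price vector $y$ is feasible for (D), has $y'b=v(b)$, and satisfies $\Phi(z)\ge\Phi(b)+y'(z-b)$ for all bounded $z$.*

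Price vectors are therefore optimal for (D) whenever weak duality holds, for instance under assumption 3.1 of [15].

We also need some facts about a convex function $g:\mathbb R\to\mathbb R$. A *dyadic interval* is an interval $((k-1)2^{-l},k2^{-l}]\subseteq(0,1]$, and sums and counts over $I$ run over all of them. For an exponent $\tau\in[2/5,1/2]$ and $0<\lambda\le1$, we write

$$\begin{aligned}
\mu_g&=\text{the measure with }\mu_g((t,t'])=g'_+(t')-g'_+(t)\\
e_g(I)&=|I|\,\mu_g(I)\\
\rho_g(I)&=\text{uniform distance on $I$ from $g$ to the polynomials of degree}\le2\\
S(g)&=\textstyle\sum_I e_g(I)^\tau\\
Q(g)&=\textstyle\sum_I\rho_g(I)^\tau\\
M_1(g,\lambda)&=1+\log_2(1/\lambda)+\#\{I:e_g(I)>\lambda\}\\
M_2(g,\lambda)&=\#\{I:\rho_g(I)\ge\lambda\}.
\end{aligned}$$

None of these changes when an affine function is added to $g$. A support of $g$ at an interior point of $I$ is within $e_g(I)$ of $g$ on $I$, so $\rho_g(I)\le e_g(I)$. Both quantities increase with $I$.

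We use adaptive bisection as in Birman and Solomyak [6]. If a property passes from a dyadic interval to its parent and is held by $m<\infty$ intervals, then $(0,1]$ splits into $m+1$ dyadic intervals that lack it.

For $B\ge1$ and $0<w\le1$, call a convex function $h$ *$(B,w)$-close to $g$* if $|h-g|\le Bw$ on $[0,1]$ and $\mu_h((0,1])\le B$.

**Lemma 2.3** *Let $g,h$ be convex. If $I$ has dyadic neighbors $I^-,I^+$ of the same length, then*

$$e_h(I)\le e_g(I^-)+e_g(I)+e_g(I^+)+4\max_{[0,1]}|h-g|. \tag{4}$$

*If $h$ is $(B,w)$-close to $g$, then $(0,1]$ splits into at most $4M_1(g,w)$ dyadic intervals with $e_h(I)\le7Bw$.*

**Lemma 2.4** *Let $h_1,h_2$ be $(B,w)$-close to $g$, and let $|h_1-h_2|\le Bwa$ on $[0,1]$, where $0<a\le1$. Then the total variation of $h_1-h_2$ on $[0,1]$ is at most $144Bw\sqrt a\,M_1(g,w)$.*

**Lemma 2.5** *Let $g,h$ be convex. Consider nonoverlapping closed subintervals of $[0,1]$, each with $g-h\le0$ at one endpoint and $g-h\ge4\lambda$ at the other. There are at most $3(1+M_2(g,\lambda)+M_2(h,\lambda))$ of them.*

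The next lemma supplies the gain over the exponent $1/2$. Its proof uses the Hellinger affinity, in the manner of Kakutani [9].

**Lemma 2.6** *For each $\eta\in(0,1)$ there are $\tau\in[2/5,1/2)$ and $C$ such that every convex $g$ with $S(g)<\infty$ satisfies*

$$Q(g)\le\eta S(g)+C\mu_g((0,1])^\tau.$$

**Lemma 2.7** *For convex $g$, let $T_g(t)=\sup_{s>0}s^{-1/\tau}\big(g(t+s)+g(t-s)-2g(t)\big)$. Then*

$$\int_{1/4}^{3/4}T_g(t)^\tau\,dt\le6S(g)+4\mu_g(\mathbb R)^\tau.$$

## 3 Pivots under random data

The function $\Phi_N$ is the value of a bilinear game on a box, and it is convenient to treat primal and dual variables alike. Let $J$ be the disjoint union of finite sets $J^-$ and $J^+$. For $\xi\in[0,1]^J$ and $t\in\mathbb R$, define the payoff

$$\sum_{j\in J}w_j(q_j+td_j)\xi_j+\sum_{i\in J^+,\,j\in J^-}G_{ij}\xi_i\xi_j,$$

where $d_j=0$ for $j\in J^-$. The variables in $J^-$ minimize and those in $J^+$ maximize. Extend $G$ symmetrically, with zeros inside $J^-$ and inside $J^+$. Call $i$ a *neighbor* of $j$ if $G_{ij}\ne0$. The value $g(t)$ of the game is convex and piecewise linear in $t$.

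**Assumption 3.1** *For some $\Lambda\ge1$:*

*(i) $0<w_j\le1$, and no interval $(\lambda/2,\lambda]$ contains $w_j$ for more than $\Lambda$ indices $j$;*

*(ii) each $j$ has at most $\Lambda$ neighbors $i$, each with $w_i\le\Lambda w_j$, and moreover $\sum_i|G_{ij}|\le\Lambda w_j$ and $|d_j|\le\Lambda$;*

*(iii) the $q_j$ are independent, lie in $[-\Lambda,\Lambda]$, and have densities bounded by $\Lambda$.*

**Theorem 3.2** *Under assumption 3.1 there are $\tau\in[2/5,1/2)$ and $C$, depending only on $\Lambda$, such that $\mathbb E\,S(g)\le C$.*

In this section $C$ denotes constants that depend only on $\Lambda$. By (i), uniformly for $\beta\in[2/5,1]$,

$$\sum_{w_j\le\lambda}w_j^\beta\le C\lambda^\beta,\qquad\sum_{w_j\ge\lambda}w_j^{-\beta}\le C\lambda^{-\beta}. \tag{5}$$

In particular $|g'|\le\sum_jw_j|d_j|\le C$, for any value of $q$.

Put $\sigma_j=1$ on $J^-$ and $\sigma_j=-1$ on $J^+$, and define the reduced costs

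$$p_j=\sigma_j\Big(q_j+td_j+w_j^{-1}\sum_iG_{ij}\xi_i\Big).$$

Saddle points are characterized by complementary slackness: $p_j>0$ implies $\xi_j=0$, and $p_j<0$ implies $\xi_j=1$. At a saddle point, $\sum_jw_jd_j\xi_j$ is a subgradient of $g$ at $t$. Taking limits from the right shows that some saddle point gives $g'_+(t)$.

Take saddle points at $t<t'$ in $[0,1]$, and let $\Delta$ denote their differences. Then $\Delta\xi_j\Delta p_j\le0$ and $|\Delta p_j|\le2\Lambda$. The terms involving $G$ cancel in $\sum_jw_j\Delta\xi_j\Delta p_j$, so

$$(t'-t)\sum_jw_jd_j\Delta\xi_j=\sum_jw_j|\Delta\xi_j||\Delta p_j|. \tag{6}$$

This identity attributes the bending of $g$ to the pivots of individual variables.

For $0<\theta\le1$, let $\nu_j(\theta)$ be the largest number of nonoverlapping intervals $[t,t']\subseteq[0,1]$ whose endpoints carry saddle points with $|\Delta\xi_j||\Delta p_j|\ge\theta$. This count and its variants below have semialgebraic level sets in $q$, so they are measurable.

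**Lemma 3.3** *Let assumption 3.1 hold, and let $j\in J$ and $0<\theta\le1$.*

*(i) The count $\nu_j(\theta)$ is at most $C\theta^{-1}M_1(g,w_j)$. This remains true if $q_j$ is replaced by any number in $[-\Lambda,\Lambda]$ in computing $\nu_j(\theta)$, while $g$ is left unchanged.*

*(ii) $\mathbb E\,\nu_j(\theta)\le C\theta^{-1/4}\,\mathbb E\,M_1(g,w_j)$.*

*(iii) For each $\zeta>0$ there are $\lambda'\in(0,1]$ and $C'$, depending only on $\Lambda,\theta,\zeta$, such that*

$$\mathbb E\,\nu_j(\theta)\le\zeta\,\mathbb E\,M_1(g,w_j)+C'\big(1+\mathbb E\,M_2(g,\lambda'w_j)\big).$$

**Proof:** Write $w=w_j$.

*Part (i).* The value function $h$ of the altered game is $(C,w)$-close to $g$. Take the partition from lemma 2.3. If a counted interval $[t,t']$ lies in the interior of a piece $I$, then (6) gives

$$\theta w\le(t'-t)\mu_h(I)\le Cw\,(t'-t)/|I|.$$

So each piece contains at most $C/\theta$ such intervals. Every other counted interval contains an endpoint of a piece, and each endpoint belongs to at most two counted intervals. This proves (i).

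*Reduction to the lower bound of $\xi_j$.* Label the endpoints of a counted interval $t_1,t_2$ so that $\xi_j(t_1)>\xi_j(t_2)$. Then $p_j(t_1)\le0\le p_j(t_2)$. If $p_j(t_2)\ge|\Delta p_j|/2$, then

$$\xi_j(t_2)=0,\qquad \xi_j(t_1)\,p_j(t_2)\ge\theta/2. \tag{7}$$

Otherwise $-p_j(t_1)\ge|\Delta p_j|/2$, and (7) holds with the labels exchanged after we substitute $1-\xi_j$ for $\xi_j$. This substitution changes $g$ by an affine function and preserves assumption 3.1 with $2\Lambda$ in place of $\Lambda$. It therefore suffices to prove (ii) and (iii) for the largest number $\nu$ of nonoverlapping intervals satisfying (7). Note that $\nu\le\nu_j(\theta/2)$.

Put $\gamma=\sigma_jq_j$. For $u\in\mathbb R$, let $F_t(u)$ be $\sigma_j$ times the value of the game in which $\xi_j$ is frozen at $u$ and the term $wq_j\xi_j$ is omitted. Then $F_t$ is convex, does not depend on $q_j$, and has Lipschitz constant $2\Lambda w$ for $t\in[0,1]$. Define

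$$V_t(\gamma')=\min_{0\le u\le1}\{F_t(u)+w\gamma'u\}.$$

By the minimax theorem, $\sigma_jV_t(\gamma')$ is the value of the game with $q_j=\sigma_j\gamma'$.

At a saddle point, $wp_j$ is a subgradient of $F_t(u)+w\gamma u$ at $u=\xi_j$. To see this, hold the opposing player's variables fixed; the payoff is then affine and separable in the remaining variables. Hence (7) implies

$$\begin{aligned}
&F_{t_1}(u)+w\gamma u\ \text{ is nonincreasing for }u\le\xi_j(t_1),\\
&F_{t_2}(u)+w(\gamma-p_j(t_2))u\ \text{ is nondecreasing for }u\ge0.
\end{aligned} \tag{8}$$

As functions of $t$, $\sigma_jF_t(u)$ for $0\le u\le1$ and $\sigma_jV_t(\gamma')$ for $|\gamma'|\le\Lambda+1$ are convex and $(C,w)$-close to $g$. By assumption 3.1(ii), this remains true if they are computed with the data of the neighbors of $j$ replaced by any numbers in $[-2\Lambda,2\Lambda]$.

*Part (ii).* Let $a=\sqrt{\theta/2}$. In (7), either $\xi_j(t_1)\ge a$ or $p_j(t_2)\ge a$, and we count the two kinds of interval separately. We use the fact that a continuous piecewise linear $f$ on $[0,1]$ has total variation $\operatorname{Var}f=\int\#\{t:f(t)=\beta\}\,d\beta$.

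For the first kind, let

$$f(t)=\frac{F_t(a)-F_t(0)}{wa}.$$

By (8), $f(t_1)\le-\gamma\le f(t_2)$. The number of intervals is thus at most $2\#\{t:f(t)=-\gamma\}$. Since $f$ does not depend on $\gamma$, the expected number is at most $2\Lambda\,\mathbb E\operatorname{Var}f$. Lemma 2.4 gives $\operatorname{Var}f\le Ca^{-1/2}M_1(g,w)$.

For the second kind, write $Y(q)$ for the count as a function of the data. Let $\mathcal N$ be the set of neighbors of $j$, and put $k_i=G_{ij}/w_i$, so that $|k_i|\le\Lambda$ and $k$ vanishes outside $\mathcal N$. Fix $q$. Let $\tilde q$ agree with $q$ outside $\mathcal N$ and have entries in $[-2\Lambda,2\Lambda]$ on $\mathcal N$. Compute $F$ and $V$ from $\tilde q$.

Replacing $\tilde q$ by $\tilde q+\eta k$, with $0\le\eta\le1$, replaces $F_t(u)$ by $F_t(u+\eta)$, up to a term independent of $u$. Consider an interval counted by $Y(\tilde q+\eta k)$. By (8), $F_{t_1}(u)+w\gamma u$ has a minimizer over $[0,1]$ that is at least $\eta$, and $F_{t_2}(u)+w(\gamma-a)u$ has one that is at most $\eta$. Consequently the function

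$$f(t)=\frac{V_t(\gamma)-V_t(\gamma-a)}{wa}\in[0,1]$$

satisfies $f(t_2)\le\eta\le f(t_1)$. Since $f$ does not depend on $\eta$, lemma 2.4 gives

$$\int_0^1Y(\tilde q+\eta k)\,d\eta\le2\operatorname{Var}f\le Ca^{-1/2}M_1(g,w).$$

Every translate $[-2\Lambda,2\Lambda]^{\mathcal N}+\eta k$ contains $[-\Lambda,\Lambda]^{\mathcal N}$. The conditional expectation of $Y$, given the data outside $\mathcal N$, is therefore at most

$$\Lambda^{|\mathcal N|}\int_{[-2\Lambda,2\Lambda]^{\mathcal N}}\int_0^1Y(\tilde q+\eta k)\,d\eta\,d\tilde q_{\mathcal N}\le Ca^{-1/2}M_1(g,w).$$

This holds for every $q$. Taking expectations proves (ii).

*Part (iii).* Now let $a=\theta/(4\Lambda)$. Since $\xi_j\le1$ and $p_j(t_2)\le2\Lambda$, (7) implies both $\xi_j(t_1)\ge a$ and $p_j(t_2)\ge a$.

Let $\pi$ be the law of $\gamma$ and let $0<\beta<a$. Call $\gamma$ *typical* if $\pi([\gamma-a,\gamma])\ge2\Lambda\beta$. In any interval of length $a$, the atypical points have $\pi$-measure at most $2\Lambda\beta$. So $\gamma$ is atypical with probability at most $C\beta/a$. Condition on the other data and apply (i). It follows that atypical values contribute at most $C\beta a^{-1}\theta^{-1}\mathbb E\,M_1(g,w)$ to $\mathbb E\,\nu$. Choose $\beta$ so that this is at most $\zeta\,\mathbb E\,M_1(g,w)$.

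If $\gamma$ is typical, then $\pi([\gamma-a,\gamma-\beta])\ge\beta$. For $\gamma'$ in this interval, (8) gives

$$V_{t_2}(\gamma)-V_{t_2}(\gamma')=0,\qquad V_{t_1}(\gamma)-V_{t_1}(\gamma')\ge w\beta a.$$

Let $h_{\gamma'}(t)=\sigma_jV_t(\gamma')$ and $\lambda'=\beta a/4$. Applying lemma 2.5 and averaging over $\gamma'$ gives

$$\nu\le\frac3\beta\int\big(1+M_2(g,\lambda'w)+M_2(h_{\gamma'},\lambda'w)\big)\,\pi(d\gamma').$$

When $\gamma'$ is drawn independently from $\pi$, the function $h_{\gamma'}$ has the same law as $g$. Taking expectations proves (iii). □

**Proof of theorem 3.2:** The number of breakpoints of $g$ is bounded independently of $q$, by the number of bases of the associated finite linear program. Each breakpoint lies in at most one dyadic interval of each length. Hence $\mathbb E\,S(g)<\infty$. Until the last step, $\tau\in[2/5,1/2]$ is arbitrary and no constant depends on it.

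Let $\lambda$ run through the integer powers of 2. The intervals with $\lambda<e_g(I)\le2\lambda$ are pairwise disjoint, because a child has at most half the value $e_g$ of its parent. For such an interval, choose saddle points at its endpoints that give $g'_+$. The right side of (6) then exceeds $\lambda$.

By (5), there are positive constants $\eta_0\le1$ and $\eta_1\le\eta_0^{3/2}$, depending only on $\Lambda$, such that

$$\sum_{w_j<\eta_0\lambda}2\Lambda w_j\le\frac\lambda2,\qquad\sum_{w_j\ge\eta_0\lambda}\eta_1w_j(\lambda/w_j)^{3/2}\le\frac\lambda2.$$

So some $j$ with $w_j\ge\eta_0\lambda$ has $|\Delta\xi_j||\Delta p_j|\ge\eta_1(\lambda/w_j)^{3/2}$. It follows that

$$S(g)\le2\sum_jw_j^\tau\sum_{\lambda\le w_j/\eta_0}(\lambda/w_j)^\tau\,\nu_j\big(\eta_1(\lambda/w_j)^{3/2}\big).$$

Fix $r\in(0,1)$ and split the inner sum at $\lambda/w_j=r$. Since $2/5-3/8=1/40$, lemma 3.3(ii) bounds the expectation of the terms with $\lambda/w_j<r$ by $Cr^{1/40}\,\mathbb E\,M_1(g,w_j)$. The other terms total at most $C\nu_j(\eta_1r^{3/2})$, and to these we apply lemma 3.3(iii) with $\zeta=r^{1/40}$.

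Exchanging the sums over $j$ and $I$, and using (5), we have

$$\sum_jw_j^\tau M_1(g,w_j)\le C(1+S(g)),\qquad\sum_jw_j^\tau M_2(g,\lambda'w_j)\le CQ(g)/\lambda'.$$

Therefore

$$\mathbb E\,S(g)\le Cr^{1/40}\big(1+\mathbb E\,S(g)\big)+C_r\big(1+\mathbb E\,Q(g)\big),$$

where $C_r$ depends only on $\Lambda$ and $r$. Taking $r$ small gives

$$\mathbb E\,S(g)\le C_*\big(1+\mathbb E\,Q(g)\big),$$

with $C_*\ge1$ depending only on $\Lambda$. Now choose $\tau$ from lemma 2.6 with $\eta=1/(2C_*)$. Then $\mathbb E\,S(g)\le\frac12\mathbb E\,S(g)+C$, which completes the proof. □

## 4 The error of the shadow price prediction

We return to (P), with the matrices fixed and the remaining data random.

**Assumption 4.1** *The scalar entries of $b$ and $c$ are independent, lie in $[-R,R]$, and have densities bounded by $R$.*

**Assumption 4.2** *There is an $\varepsilon\in(0,1]$ such that, with probability one, $(z,c)$ is regular for all $z$ with $\|z-b\|\le\varepsilon$.*

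**Remarks:**

1. For large $R$, assumption 4.1 covers arbitrary bounded nominal data with independent uniform noise of any fixed amplitude. Every entry must be perturbed, including the right hand sides of any explicit bounds.

2. Assumption 4.2 holds for large $R$ in the following common situation. Each ordinary variable has a capacity constraint, with capacities bounded above and away from zero. Each other constraint has its own artificial variable, with a bounded positive penalty. The penalties then bound the multipliers of those constraints, and these in turn bound the capacity multipliers. Capacitated production planning with outside purchases is an example.

**Lemma 4.3** *Under assumption 4.1 there are $\tau\in[2/5,1/2)$ and $C$, depending only on $\alpha$ and $R$, with the following property. For any deterministic $b^0,d$ of norm at most $8R$, the function $g(t)=\Phi(b+b^0+td)$ satisfies $\mathbb E\,S(g)\le C$.*

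**Proof:** Rescale the boxes (2) to unit boxes, and give the variables of period $i$ the weight $\alpha^{i-1}$. Then $g_N(t)=\Phi_N(b+b^0+td)$ is the value of a game satisfying assumption 3.1, with $\Lambda$ depending only on $\alpha$ and $R$. So $\mathbb E\,S(g_N)\le C$ for all $N$.

Since $g_N\to g$ uniformly on $[0,1]$, inequality (4) and Fatou's lemma bound the expected contribution to $S(g)$ of the intervals with two neighbors. There are at most two other intervals of each length, and by (3) they contribute a bounded amount. □

From now on $\tau$ is the exponent of lemma 4.3.

**Theorem 4.4 (Accuracy of shadow prices)** *Let assumptions 4.1 and 4.2 hold, and let $0<\kappa<1/\tau-2$. With probability one, $(b,c)$ has a unique price vector $y^*$, and there is a finite $K=K(b,c)$ such that*

$$0\le v(z)-v(b)-y^{*\prime}(z-b)\le K\|z-b\|^{2+\kappa}$$

*for all $z$ with $\|z-b\|\le\varepsilon$. Moreover, every price vector $y$ for such data $(z,c)$ satisfies*

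$$\|y-y^*\|_1\le K\|z-b\|^{1+\kappa}.$$

**Proof:** Let $r$ index the scalar constraints. Write $\mathbf 1_r$ for the corresponding unit sequence, and put $w_r=\alpha^{i-1}$ if $r$ belongs to period $i$. Define

$$T_r=\sup_{s>0}s^{-1/\tau}\big(\Phi(b+s\mathbf 1_r)+\Phi(b-s\mathbf 1_r)-2\Phi(b)\big).$$

Let $g(t)=\Phi(b+8R(t-\frac12)\mathbf 1_r)$. As $t$ runs over $[1/4,3/4]$, the $r$th entry of the argument covers $[-R,R]$. By the density bound and lemma 2.7, the conditional expectation of $T_r^\tau$ given all the other entries is at most $C(1+S(g))$. Lemma 4.3 gives $\mathbb E\,T_r^\tau\le C$, uniformly in $r$.

Choose $\theta\in(0,1)$ with $\theta/\tau+1-\theta=2+\kappa$, and put $\beta=(1-\theta)/2$. Then $\mathbb E\sum_r(w_r^{\beta/\theta}T_r)^\tau<\infty$. So almost surely there is a finite $K_1$ with $T_r^\theta\le K_1w_r^{-\beta}$ for all $r$.

Fix such data, for which assumption 4.2 also holds, and let $y^*$ be any price vector. The function

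$$\psi(d)=\Phi(b+d)-\Phi(b)-y^{*\prime}d$$

is convex and nonnegative, and $\psi(0)=0$. By (3),

$$\psi(s\mathbf 1_r)\le\psi(s\mathbf 1_r)+\psi(-s\mathbf 1_r)\le\min\{T_r|s|^{1/\tau},\,2Rw_r|s|\}.$$

Taking the geometric mean of the two bounds with weights $\theta$ and $1-\theta$ gives

$$\psi(s\mathbf 1_r)\le K_2w_r^\beta|s|^{2+\kappa}.$$

In particular $y_r^*$ is the $r$th partial derivative of $\Phi$ at $b$, so the price vector is unique.

Put $Z=\sum_rw_r^{\beta/(2+\kappa)}<\infty$ and $\lambda_r=w_r^{\beta/(2+\kappa)}/Z$. For finitely supported $d$, convexity gives

$$\psi(d)\le\sum_r\lambda_r\,\psi(d_r\mathbf 1_r/\lambda_r)\le K_2Z^{2+\kappa}\|d\|^{2+\kappa}.$$

By (3) and the summability of $y^*$, this extends to all bounded $d$. The first claim now follows from lemma 2.2.

Finally, let $d=z-b$ and $\|\tilde d\|\le\|d\|$. Lemma 2.2 at $z$ gives

$$(y-y^*)'\tilde d\le\psi(d+\tilde d)-\psi(d)\le K_2Z^{2+\kappa}(2\|d\|)^{2+\kappa}.$$

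Maximizing over $\tilde d$ proves the second claim. □

The exceptional null set does not depend on $z$. The theorem therefore covers permanent changes in demand, as well as changes chosen after the data are known. It also shows that the shadow prices have Fréchet derivative zero at $b$, as a map from $\ell^\infty$ to $\ell^1$. The next result describes how they nevertheless change.

**Theorem 4.5 (Parametric analysis)** *Let assumptions 4.1 and 4.2 hold. Fix a deterministic $d$ with $\|d\|\le\varepsilon$, and let $g(t)=v(b+td)$ for $0\le t\le1$.*

*(i) There is a random $K$, with $\mathbb E\,K$ bounded in terms of $\alpha$ and $R$, for which the following holds almost surely. For every $\delta\in(0,1]$ there is a set $\mathcal Y$ of at most $K\delta^{-\tau}$ price vectors, taken at points of the segment, with*

$$0\le g(t)-\max_{y\in\mathcal Y}y'(b+td)\le\delta\qquad(0\le t\le1).$$

*(ii) Almost surely, the measure $g''$ on $(0,1)$ is concentrated on a set of Hausdorff dimension at most $\tau/(1-\tau)<1$.*

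**Proof:** Extend $g$ to $\mathbb R$ by $\Phi(b+td)$, and let $K=1+S(g)$. At most $S(g)\delta^{-\tau}$ intervals have $e_g(I)>\delta$. Bisection therefore yields at most $K\delta^{-\tau}$ intervals with $e_g(I)\le\delta$. Taking a price vector at the midpoint of each proves (i), by lemmas 2.2 and 4.3.

For (ii), let $s=\tau/(1-\tau)$. If $\mu_g(I)\le|I|^s$, then $\mu_g(I)\le e_g(I)^\tau$. Since $S(g)<\infty$, the Borel–Cantelli lemma shows that $\mu_g$-almost every $t$ lies in only finitely many such intervals. Thus $\mu_g$ is concentrated on the union of the sets

$$Z_n=\{t\in(0,1]:\mu_g(I)>|I|^s\text{ for all }I\ni t\text{ with }|I|\le2^{-n}\}.$$

For each $l\ge n$, the set $Z_n$ is covered by at most $\mu_g((0,1])2^{ls}$ intervals of length $2^{-l}$. Its dimension is therefore at most $s$. □

## 5 An application to a renewable resource model

Let $s_i\ge0$ be the stock of a resource in period $i$, and let $u_i\ge0$ be the amount bought from outside. Fix $1<a\le2$ and $a\alpha\le1/2$, and consider

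$$\min\sum_{i=1}^\infty\alpha^{i-1}(c_{i1}s_i+c_{i2}u_i)$$

subject to

$$as_{i-1}-s_i+u_i\ge b_{i1},\qquad-as_{i-1}-s_i+u_i\ge b_{i2}\qquad(i=1,2,\ldots),$$

with $s_0=0$. The nominal data are

$$\bar c_i=(-1,3),\qquad\bar b_1=(-3,-3),\qquad\bar b_i=(2a-3,-2a-3)\quad(i\ge2).$$

For $i\ge2$ the nominal constraints read $s_i\le3-a|s_{i-1}-2|+u_i$, so regrowth suffers from both scarcity and crowding. Let $d_1=(-a,a)$ and $d_i=0$ for $i\ge2$. Adding $td$ to $\bar b$ has the effect of an initial stock $2+t$.

**Theorem 5.1** *Let $R\ge14$.*

*(i) All data within distance $1/6$ of $(\bar b,\bar c)$ are regular. Hence assumptions 4.1 and 4.2 hold, for suitable $R$, under independent uniform noise of any amplitude in $(0,1/12]$.*

*(ii) For $a=2$, $\alpha=1/4$ and the nominal data, $v(\bar b+td)=2t^2-10/3$ for $|t|\le1$.*

*(iii) For every $p>2$ there are $a$, $\alpha$, $\varepsilon_0\in(0,1/6]$ and $\omega>0$ such that all $(b,c)$ within distance $\varepsilon_0$ of $(\bar b,\bar c)$, and all their price vectors $y^*$, satisfy*

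$$v(b+\delta d)-v(b)-\delta y^{*\prime}d\ge\omega\delta^p\qquad(0<\delta\le1).$$

**Proof:** The dual constraints are

$$y_{i1}+y_{i2}\le\alpha^{i-1}c_{i2},\qquad-y_{i1}-y_{i2}+a(y_{i+1,1}-y_{i+1,2})\le\alpha^{i-1}c_{i1},$$

with $y_{N+1}=0$ in $(D(N))$.

(i) The problem $(P(N))$ is feasible. Adding the two constraints of a period gives $s_i\le19/6+u_i$, so its cost is bounded below. The first dual constraint gives $y_{i1}+y_{i2}\le\frac{19}6\alpha^{i-1}$.

If $s_i>0$ in an optimal solution, then complementary slackness gives

$$y_{i1}+y_{i2}\le\left(\tfrac76+\tfrac{19}{12}\right)\alpha^{i-1}<\alpha^{i-1}c_{i2}.$$

Hence $u_i=0$ and $s_i\le19/6$. If $u_i>0$, then $s_i=0$ and some constraint of period $i$ is tight, so $u_i\le14$. This proves (i).

For the other two parts, take $(b,c)$ within distance $\varepsilon_0\le1/6$ of the nominal data, and use the right hand side $b+td$. The *greedy path* sets $u_i=0$ and makes each $s_i$ as large as the constraints allow. With $\hat s_0=t$ and $\hat s_i=s_i-2$, it satisfies

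$$\big|\hat s_i-(1-a|\hat s_{i-1}|)\big|\le\varepsilon_0. \tag{9}$$

Choose a tight constraint in each period, and let $\chi_i=1$ if it is the first and $\chi_i=-1$ if it is the second. Give it the multiplier

$$\omega_i(N)=-\sum_{k=i}^N\alpha^{k-1}c_{k1}a^{k-i}\chi_{i+1}\cdots\chi_k,$$

and give the other constraint the multiplier zero. The second dual constraint then holds with equality, and

$$\omega_0\alpha^{i-1}\le\omega_i(N)\le\tfrac73\alpha^{i-1},\qquad\text{where }\ \omega_0=1-\varepsilon_0-(1+\varepsilon_0)\frac{a\alpha}{1-a\alpha}.$$

Suppose that $\omega_0\ge0$ and that $|\hat s_i|\le2$ for all $i$. By complementary slackness, the greedy path and these multipliers are optimal for every $N$. So the data are regular, the greedy path solves (P), and the limits $\omega_i=\omega_i(\infty)$ define a price vector $y$. It has $y'd=-a\chi_1\omega_1$.

(ii) Here $\varepsilon_0=\omega_0=0$ and $|\hat s_i|\le1$. Squaring $2|\hat s_{i-1}|=1-\hat s_i$ gives

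$$2\hat s_{i-1}^2=\tfrac12-\hat s_i+2\alpha\hat s_i^2.$$

Iterating yields $2t^2=\frac23-\sum_i\alpha^{i-1}\hat s_i$. The optimal cost is therefore $-\sum_i\alpha^{i-1}(\hat s_i+2)=2t^2-10/3$.

(iii) Choose $a\in(3/2,2)$ with $a^{1-p}<1/2$, and put $\alpha=a^{-p}$. Choose $L$ with $1<L<1/(a-1)$, so that $L<2$. Take $\varepsilon_0$ so small that

$$\omega_0>0,\qquad1+\varepsilon_0\le L,\qquad1-aL-\varepsilon_0\ge-L.$$

By (9), $|\hat s_i|\le L$ for all $i$ whenever $|t|\le1$.

Suppose that for no $t\in[\delta/4,\delta/2]$ are both constraints tight in any of the first $k$ periods. Then $s_k$ is affine on this interval with slope $\pm a^k$. Its range has length at most 4, so $a^k\le16/\delta$. Hence there are $t_0\in[\delta/4,\delta/2]$ and a period $k$ with $a^k\le32/\delta$ in which both constraints are tight at $t_0$.

The two choices of $\chi_k$ give two price vectors at $t_0$. Their values of $y'd$ differ by

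$$2a^k\omega_k\ge2\omega_0(a\alpha)^k\ge2\omega_0(\delta/32)^{p-1}.$$

Thus the derivative of $v(b+td)$ jumps by at least this amount at $t_0$. Its left derivative there is at least $y^{*\prime}d$, and $\delta-t_0\ge\delta/2$. The claim follows with $\omega=32^{1-p}\omega_0$. □

Part (ii) shows that theorems 4.4 and 4.5 cannot be extended to all regular data. By part (i), the same program loses its curvature under arbitrarily small persistent noise. Part (iii) shows that shadow prices may have no range of exact validity throughout a box of data, and that the exponent $2+\kappa$ cannot be replaced by any fixed number above 2 for all $\alpha$ and $R$. For given $\alpha$ and $R$ our proof yields a very small $\kappa$, and we have not determined the best one.

## Appendix

**Proof of lemma 2.2:** An optimal pair $(x(N),y(N))$ in the boxes (2) is a saddle point of the Lagrangean on those boxes. Hence $\Phi_N(b)$ is the optimal value of $(P(N))$ and of $(D(N))$, and

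$$\Phi_N(z)\ge\Phi_N(b)+y(N)'(z-b).$$

Every feasible solution of (P) truncates to a feasible solution of $(P(N))$, so $v(b)\ge\Phi(b)$.

The boxes are compact, so the sequences $x(N)$ and $y(N)$ have accumulation points. These satisfy all the constraints of (P) and (D), since each constraint involves finitely many variables. By dominated convergence, their objective values equal $\Phi(b)$, and the displayed inequality passes to the limit. □

**Proof of lemma 2.3:** Let $I=(t,t+\delta]$ and $\lambda=\max_{[0,1]}|h-g|$. By convexity,

$$\delta h'_+(t+\delta)\le h(t+2\delta)-h(t+\delta)\le\delta g'_+(t+2\delta)+2\lambda,$$

$$\delta h'_+(t)\ge h(t)-h(t-\delta)\ge\delta g'_+(t-\delta)-2\lambda.$$

Subtracting gives (4).

Now let $h$ be $(B,w)$-close to $g$, and suppose that $e_h(I)>7Bw$. If $I$ has two neighbors, then one of $I^-,I,I^+$ has $e_g>w$. Otherwise $I$ touches 0 or 1, and $e_h(I)\le B|I|$ forces $|I|>w$. There are at most $2(1+\log_2(1/w))$ intervals of this second kind. Altogether at most $3M_1(g,w)$ intervals have $e_h(I)>7Bw$, and bisection finishes the proof. □

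**Proof of lemma 2.4:** This is an inequality of Landau type. Put $f=h_1-h_2$ and $\mu=\mu_{h_1}+\mu_{h_2}$. The common refinement of the two partitions from lemma 2.3 has at most $8M_1(g,w)$ pieces $I$, each with $|I|\mu(I)\le14Bw$.

Cut a piece into $k=\lceil a^{-1/2}\rceil$ equal parts. On a part $I'$, the derivative $f'$ differs from its mean by at most $\mu(I')$ almost everywhere. So the variation of $f$ on $I'$ is at most $2Bwa+|I'|\mu(I')$. The variation on $I$ is therefore at most

$$2kBwa+14Bw/k\le18Bw\sqrt a.\qquad\square$$

**Proof of lemma 2.5:** Bisection yields $m+1$ pieces on which $\rho_g,\rho_h<\lambda$, where $m\le M_2(g,\lambda)+M_2(h,\lambda)$. On the closure of each piece there is a polynomial $P$ of degree at most 2 with $|g-h-P|<2\lambda$.

At most $m$ of the given intervals contain a division point in their interior. Any other lies in the closure of one piece, and $P-2\lambda$ changes sign in its interior. This happens at most twice per piece. The total is at most $m+2(m+1)$. □

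**Proof of lemma 2.6:** Choose $\beta\in(0,1)$ with $\beta^{2/5}\le\eta/2$, and an integer $L$ with $2^{-L}\le\beta/2$. Call $I$ *rough* if $\rho_g(I)>\beta e_g(I)$. When $\mu_g(I)>0$, let $I_1,\ldots,I_{2^L}$ be the dyadic subintervals of length $2^{-L}|I|$, and put

$$\pi_k=\mu_g(I_k)/\mu_g(I),\qquad H=\sum_k\sqrt{\pi_k2^{-L}}\le1.$$

Suppose that $\sum_k|\pi_k-2^{-L}|\le\beta/2$. Then the distribution function of $\mu_g/\mu_g(I)$ on $I$ is within $\beta/2+2^{-L}\le\beta$ of the uniform one. So $g'_+$ is within $\beta\mu_g(I)$ of an affine function, and integrating shows that $I$ is not rough.

For rough $I$, the Cauchy–Schwarz inequality therefore gives

$$\frac{\beta^2}4<\Big(\sum_k|\pi_k-2^{-L}|\Big)^2\le4(1-H^2).$$

Put $\Gamma=2^{L(1-2\tau)}$ and $\theta=\beta^2/40$. Since $\sum_ke_g(I_k)^{1/2}=He_g(I)^{1/2}$, Hölder's inequality gives

$$\sum_ke_g(I_k)^\tau\le\Gamma H^{2\tau}e_g(I)^\tau.$$

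Here $H^{2\tau}\le1$ always, and $H^{2\tau}\le(1-\beta^2/16)^{2/5}\le1-\theta$ if $I$ is rough.

Let $S'$ be the part of $S(g)$ contributed by rough intervals. Let $S_0$ be the part contributed by intervals longer than $2^{-L}$, so that $S_0\le2^L\mu_g((0,1])^\tau$. Summing over all $I$ gives

$$S(g)-S_0\le\Gamma\big(S(g)-\theta S'\big),$$

and hence $\theta S'\le(\Gamma-1)S(g)+S_0$.

Choose $\tau\in[2/5,1/2)$ so close to $1/2$ that $\Gamma-1\le\theta\eta/2$. Since $\rho_g\le e_g$, we obtain

$$Q(g)\le\beta^\tau S(g)+S'\le\eta S(g)+S_0/\theta.\qquad\square$$

**Proof of lemma 2.7:** The second difference $g(t+s)+g(t-s)-2g(t)$ is at most $s\mu_g((t-s,t+s])$. For $s>1/4$, its $\tau$th power divided by $s$ is at most $4\mu_g(\mathbb R)^\tau$.

For $s\le1/4$ and $t\in(1/4,3/4]$, take the dyadic interval $I\ni t$ with $s\le|I|<2s$. It has two neighbors, and the same quotient is at most

$$\frac2{|I|}\big(e_g(I^-)^\tau+e_g(I)^\tau+e_g(I^+)^\tau\big).$$

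Bound the supremum over $s\le1/4$ by the sum over these intervals $I$, and integrate in $t$. Each term $e_g(I)^\tau$ is counted at most three times with coefficient 2, which gives $6S(g)$. □
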